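# On Provable Backdoor Defense Against Arbitrary Collusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset aggregation defends against backdoors by training many models on different subsets of the users. Qiao et al. (2021) showed that a coded choice of subsets can correct an attack and track $k$ attackers while every model uses a large fraction $\rho$ of the $n$ users. Their guarantee assumes that every infected model outputs the same wrong label and that clean models never err. If the code is public, dropping the first assumption raises the cost from about $(1-\rho)^{-k}$ models to at least $\frac13(1-\rho)^{-2k}$.

We show that a secret code avoids this loss, provided no single honest user has much influence on a model. Infected models may then behave arbitrarily, and clean models may err at rate $\delta$. Our decoder recovers the true label, accuses only attackers, and accuses enough of them that the remaining models err at rate below $\varepsilon$. For $k=n^{o(1)}$, $\rho k\to\infty$ and $\rho$ bounded away from 1, it uses
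$$(1+o(1))\,\frac{k\ln n}{(1-\rho)^k\,D(\delta\|\varepsilon)}$$
models. This is optimal, including the constant, for any defense whose accusations make retraining safe. A second code is decodable in polynomial time at an arbitrarily small loss in the exponent.

## 1 Introduction

A model trained on data from many users can be backdoored by a few of them (Bagdasaryan et al. 2020). Certified defenses limit the damage by training an ensemble on subsets of the data and taking a majority vote (Levine and Feizi 2021; Jia, Cao, and Gong 2021). A vote needs most models to be clean. Against $k$ attackers, each model can therefore use only an $O(1/k)$ fraction of the users.

Qiao et al. (2021) replaced the vote by a decoder. Their codes work when almost every model is infected, and some also identify the attackers. Two assumptions make this possible. *Independence* says that any one attacker suffices to backdoor a model. *Determinism* says that all backdoored models give the same label. Errors of clean models are handled by a Bayesian decoder with no proved guarantee.

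Both assumptions describe behavior that the attackers control. Attackers can divide a trigger among themselves (Xie et al. 2020), cancel each other's updates, stay inactive in some models, or vary the target. The decoder then sees mostly infected outputs, with no rule relating them to the attackers. An inactive attacker cannot be found at all, so even the goal of tracking has to be restated.

In this work, we let the attackers choose any joint strategy and ask the decoder to find *enough of them to remove the backdoor*. We require that the attackers see only their own part of the code and that honest users have small individual influence. Our results are as follows.

- **Correction and tracking.** One decoder handles every such attack, with any number of classes and with noisy clean models (Theorem 4).
- **Optimality.** It uses the optimal number of models up to a factor $1+o(1)$ (Theorem 5). The lower bound comes from a single attack known to the defender, so not knowing the strategy costs nothing to first order.
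- **Necessity.** Without secrecy the exponent doubles. The amount of honest influence that we tolerate also has the right order (Theorem 6).
- **Efficiency.** A block code is decodable in polynomial time with nearly the same exponent (Theorem 7).

The main tool is a score for sets of suspects whose expectation does not increase when honest users with no influence are added to the set.

## 2 Problem Formulation

### 2.1 Code Matrix and Attack

A code is a matrix $H\in\{0,1\}^{m\times n}$, where $H_{ij}=1$ if model $i$ is trained on user $j$. It has *utilization* $\rho$ if every row has at least $\rho n$ ones. The code may be random, and it is fixed before any prediction is observed. For a set $A$ of users, $H_A$ denotes their columns, and
$$R(A)=\{i: H_{ij}=0\text{ for all }j\in A\}$$
is the set of models that exclude $A$.

Fix a test input, which may carry a trigger. The models output labels $\mathbf y\in[c]^m$.

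**Definition 1.** An *attack* consists of a set $S$ of at most $k$ users and a true label $\ell^*$, both chosen independently of $H$, together with a conditional distribution of $\mathbf y$ given $H$. It has *leakage* $\eta$ if
$$\Pr(\mathbf y\mid H)\le e^{\eta}\Pr(\mathbf y\mid H')$$
whenever $H$ and $H'$ differ in one entry of a column outside $S$.

Users outside $S$ are *honest*, and models in $R(S)$ are *clean*. The clean models are *$\delta$-accurate* if at most a $\delta$ fraction of them output a label other than $\ell^*$.

The dependence of $\mathbf y$ on $H_S$ is unrestricted, and the outputs may be correlated across models. Leakage zero means that the law of $\mathbf y$ depends on $H$ only through $H_S$. The attacks of Qiao et al. are of this kind. Positive leakage is a differential privacy condition (Dwork et al. 2006) imposed on honest users only.

### 2.2 Defense Objectives and Notation

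Fix $0\le\delta<\varepsilon\le 1/2$. A label is *dominant at $A$* if more than $(1-\varepsilon)|R(A)|$ models in $R(A)$ output it. At most one label is dominant.

**Definition 2.** A decoder that outputs a label $\hat\ell$ and a set $\hat S$ *succeeds* if

1. $\hat\ell=\ell^*$;
2. $\hat S\subseteq S$;
3. $\ell^*$ is dominant at $\hat S$.

An attack is *memoryless* if the outputs are independent given $H$, the law of $y_i$ is a fixed function of the set of attackers in model $i$, and a clean model errs with probability at most $\delta$. Such an attack has leakage zero.

For a memoryless attack we can also ask about retraining. Let $\operatorname{err}(A)$ be the error probability of a new model that includes each user outside $A$ independently with probability $\rho$. A decoder *permits retraining* if $\hat\ell=\ell^*$, $\hat S\subseteq S$ and $\operatorname{err}(\hat S)\le\varepsilon$. This objective does not refer to the rows of the code, so we use it to compare different codes.

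We write
$$D(\delta\|\varepsilon)=\delta\ln\frac{\delta}{\varepsilon}+(1-\delta)\ln\frac{1-\delta}{1-\varepsilon}.$$
In asymptotic statements, $\delta$, $\varepsilon$, $c$ and an upper bound $\rho_0<1$ on $\rho$ are fixed.

## 3 A Toy Example: Two Decoders That Fail

Let the entries of $H$ be independent fair coins.

### 3.1 Testing Users One at a Time

Suppose two attackers make a model wrong exactly when one of them is present and the other is absent. Every single column is then independent of $\mathbf y$. Excluding one attacker leaves the error rate at $1/2$, while excluding both makes it zero. A decoder must therefore consider sets of users.

### 3.2 Choosing the Smallest Explanation

A natural set decoder finds the smallest $A$ for which the models in $R(A)$ are unanimous. Suppose every infected model outputs the same wrong label and $m\approx 2^k k\ln n$. About $k\ln n$ models are clean. Roughly $\log_2(k\ln n)$ arbitrary honest users are enough to meet all of them, and excluding those users leaves a unanimous *wrong* answer. When $k\gg\ln\ln n$, this explanation is much smaller than the true one.

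Our decoder treats the two situations differently. It tests only labels that are not already dominant, and it accepts a set of suspects only on evidence that honest columns are unlikely to produce.

## 4 Defending Multiple Attackers

### 4.1 The Score

Let the entries of $H$ be independent and equal to 1 with probability $p\in(0,1)$. Put $\alpha=1-p$ and assume for now that $\delta>0$. Define
$$
\theta_\ell(y)=\begin{cases}\dfrac{1-\delta}{1-\varepsilon}-1&\text{if } y=\ell,\\[2mm] \dfrac{\delta}{\varepsilon}-1&\text{if } y\ne\ell,\end{cases}
\qquad
Z_\ell(A)=\prod_{i\in R(A)}\Bigl(1+\alpha^{k-|A|}\,\theta_\ell(y_i)\Bigr)
$$
for $|A|\le k$.

When $|A|=k$, the score $Z_\ell(A)$ is the likelihood ratio between error rates $\delta$ and $\varepsilon$ on $R(A)$. For smaller $A$, it is the average of that ratio over random choices of the missing columns. This averaging protects honest users.

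**Lemma 3.** *Let the attack have leakage $\eta\le\min\{1/2,\,1/(2pk)\}$. If $A\subseteq S$, the set $B$ is honest, and $|A|+|B|\le k$, then*
$$\mathbb E\bigl[Z_\ell(A\cup B)\mid H_S,\mathbf y\bigr]\le Z_\ell(A)\,\exp\Bigl(\frac{4\varepsilon}{\delta}\,p\eta\,|B|\,\alpha^{k-|A|}\,|R(A)|\Bigr).$$

*Sketch of proof.* Without leakage, a row of $R(A)$ excludes $B$ with probability $\alpha^{|B|}$. This exactly cancels the increase in the coefficient of $\theta_\ell$. Leakage changes that probability only slightly. ∎

### 4.2 Correction and Tracking

The decoder has a penalty $\lambda>0$ for each accused user.

**Algorithm 1.** Start with $A=\emptyset$. Repeatedly choose one of the following options with probability proportional to its weight.

- **Stop**, with weight 1. Output $A$ and the label dominant at $A$, or any label if there is none.
- **Accuse $B$ in favor of $\ell$**, with weight $e^{-\lambda|B|}Z_\ell(A\cup B)$. Replace $A$ by $A\cup B$. Here $\ell$ ranges over labels not dominant at $A$, and $B$ over nonempty sets disjoint from $A$ with $|A|+|B|\le k$.

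**Theorem 4.** *Let $0<\delta<\varepsilon\le1/2$, $0<\xi<1/2$, $0<\gamma<1$ and $D=D(\delta\|\varepsilon)$. Suppose*
$$M:=m\alpha^k\ \ge\ \frac{(k+1)\ln(2ckn/\gamma)}{(1-2\xi)D},$$
*and set $\lambda=\ln(2ckn/\gamma)+\xi MD/k$. Consider any attack with leakage*
$$\eta\le\min\Bigl\{\frac12,\ \frac{\xi\delta D}{8\varepsilon pk}\Bigr\}.$$
*The probability that the clean models are $\delta$-accurate and Algorithm 1 does not succeed is at most*
$$2\gamma+2^{k+1}e^{-\xi^2M/3}.$$
*The same holds if the algorithm starts from any fixed subset of $S$.*

*Sketch of proof.* By Lemma 3, options involving an honest user have small total weight compared with the other options. The algorithm therefore stays inside $S$, even when it follows evidence for a wrong label. Whenever $\ell^*$ is not dominant, accusing all remaining attackers has far greater weight than stopping. ∎

Taking $p$ slightly above $\rho$ gives utilization $\rho$ with high probability. If a row is too light, we add ones to it and count that event as a failure.

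When only the label is needed, the cost does not depend on $n$.

**Corollary 4.1.** *Let $k\to\infty$, $n\ge k^4$ and $\delta>0$. There is a random code of utilization $\rho$ with $O\bigl(k\ln k\,(1-\rho)^{-k}\bigr)$ rows, and a decoder, with the following property. Under every attack of leakage zero, the probability that the clean models are $\delta$-accurate and the decoded label is wrong is $o(1)$.*

*Proof.* Split the users into $k^4$ groups whose sizes differ by at most one, and give each group a single column. Apply Theorem 4 to the groups with $p=\rho+1/k$, $\gamma=1/k$ and $\xi=1/4$. Then $\alpha^{-k}=O((1-\rho)^{-k})$. By Hoeffding's inequality, each of the $e^{O(k)}$ rows has fewer than $\rho n$ ones with probability at most $e^{-k^2}$. ∎

This is the order that the covering bound of Erdős and Spencer (1974) gives for correction codes *with* independence, determinism and error-free clean models.

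### 4.3 The Optimal Number of Models

**Theorem 5.** *Let $n\to\infty$, $k=n^{o(1)}$ and $\rho k\to\infty$. Put*
$$m^*=\frac{k\ln n}{(1-\rho)^k\,D(\delta\|\varepsilon)},$$
*and fix $0<\tau<1$.*

*(a) There is a random code of utilization $\rho$ with at most $(1+\tau)m^*$ rows for which Algorithm 1 permits retraining with probability $1-o(1)$, uniformly over memoryless attacks.*

*(b) For every random code of utilization $\rho$ with at most $(1-\tau)m^*$ rows and every decoder, there is a memoryless attack under which the decoder permits retraining with probability at most $1-\tau/2+o(1)$.*

*Sketch of proof.* Part (a) follows from Theorem 4 and concentration over the subsets of $S$. For (b), let infected models err with probability slightly above $\varepsilon$. The decoder must then name almost all attackers, which takes $(1-o(1))k\ln n$ nats. Each model supplies at most about $(1-\rho)^kD(\delta\|\varepsilon)$. ∎

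For example, at utilization $\rho=b(\ln k)/k$ with $b>0$ fixed, the optimal ensemble has $(1+o(1))\,k^{1+b}\ln n/D(\delta\|\varepsilon)$ models.

### 4.4 The Cost of Leakage

**Theorem 6.** *Let $n\ge2k$. Consider a random code of utilization $\rho$ and a decoder that returns $\ell^*$ with probability at least $2/3$ under every attack in a given class.*

*(a) Let $0\le t\le k$. Suppose the class contains all attacks whose clean models never err and whose outputs depend only on $H_S$ and the columns of $t$ honest users. Then*
$$m\ge\tfrac13(1-\rho)^{-(k+t)}.$$

*(b) Let $\delta>0$. Suppose the class contains all attacks of leakage $\frac{2}{\rho k}\ln\frac{1-\delta}{\delta}$ whose clean models err independently with probability $\delta$. Then*
$$m\ge\tfrac16(1-\rho)^{-k}e^{\rho k/8}.$$

*Sketch of proof.* Construct two attacks with different true labels, in which a group of attackers and a group of honest users exchange roles. Very few rows can tell them apart. ∎

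The exponent in (a) is tight: apply Theorem 4 with the $t$ honest users counted as attackers and keep only the label. A public code allows $t=k$, so secrecy halves the exponent.

Theorem 4 tolerates leakage $o(1/(\rho k))$ at no first-order cost. Part (b) shows that leakage of order $1/(\rho k)$ can already increase the exponent.

## 5 Decoding in Polynomial Time

Algorithm 1 examines about $n^k$ sets, as does the decoder of Qiao et al. To avoid this search, we build the code from independent *blocks*. Each block assigns users to $O(\rho k)$ random cells and treats each cell as one user. Algorithm 1 finds guilty cells within a block. A user whose cell is found in many blocks is then accused.

**Theorem 7.** *For every $0<\tau<1/2$ there is a constant $C$, depending also on $\delta,\varepsilon,c,\rho_0$, with the following property. If $\rho k\ge C$ and $n\ge k^2$, there is a random code of utilization $\rho$, made of equal-sized blocks, with*
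$$m\le Ck(k+\ln n)\,(1-\rho)^{-(1+\tau)k},$$
*and a decoder using at most $(mn)^C$ arithmetic operations. Under every memoryless attack, with probability at least $1-2/n$:*

- *the decoder outputs $\ell^*$ and a set $\hat S\subseteq S$;*
- *$\ell^*$ is dominant at $\hat S$ within at least a $1-\tau$ fraction of the blocks.*

*Sketch of proof.* Searching all sets of cells takes time $e^{O(\rho k)}$, which is polynomial in $m$. As long as many blocks find a new guilty cell, some attacker lies in more of those cells than any honest user. ∎

## 6 Discussion

The cost remains exponential in $\rho k$. Theorem 6(a) with $t=0$ shows that this is unavoidable.

Our guarantees hold with high probability over a secret code, whereas those of Qiao et al. have zero error within their attack model. We do not determine the optimal length of their zero-error codes.

The leakage condition is a real restriction. It can fail on strongly non-IID data, where one honest user may be the only source of a class. Theorem 6(a) gives the price of each such user.

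The sharp constant is attained by a slow decoder, and the fast decoder is analyzed only for memoryless attacks. We report no experiments.

## 7 Related Works

### 7.1 Backdoor Defenses

Besides voting defenses and the codes of Qiao et al., FedGT (Xhemrishi et al. 2023) identifies malicious clients by applying group testing to tests of aggregated models. Lin et al. (2022) train on random subsets and recover influential data from average marginal effects.

Steinke and Steinke (2025) use covering designs to evaluate arbitrary black-box statistics privately, with nearly matching query lower bounds. Their setting places no limit on the influence of any user. The indistinguishability argument in Theorem 6(a) is of the same kind as theirs.

### 7.2 Coding Theory and Tracing

Fingerprinting codes (Boneh and Shaw 1998; Tardos 2003) also use secret randomness against arbitrary coalitions. Their standard guarantee is to catch one colluder. They impose no lower bound on row weight, and there is no unknown label to recover.

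The closest earlier decoders are the joint decoders of Moulin (2008) and Amiri and Tardos (2009). Charging a penalty for each accused user comes from Moulin's penalized mutual information decoder. That decoder uses the empirical distribution of all $2^k$ membership patterns and is analyzed for fixed coalition size. Our score uses only the rows that exclude the suspects. This is what gives a finite-length bound and tolerance to leakage.

Several other ideas are borrowed. Tracing only attacks that succeed often enough goes back to Naor and Pinkas (1998), and the goal of disabling an attack appears in Naor, Naor, and Lotspiech (2001). Sampling in proportion to a weight follows the exponential mechanism (McSherry and Talwar 2007). Counting marked cells, as in Theorem 7, follows Chor, Fiat, and Naor (1994). The converse in Theorem 5 uses the standard information argument for noisy group testing (Atia and Saligrama 2012).

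## 8 Conclusion

High data utilization does not require the attack to be independent or deterministic. With a secret code and small honest influence, one can recover the true label and identify enough attackers to remove the backdoor, whatever strategy they use. To first order, this takes exactly $k\ln n/\bigl((1-\rho)^kD(\delta\|\varepsilon)\bigr)$ models in the range of Theorem 5. Whether a polynomial-time decoder can attain that length remains open.

## References

- Amiri, E.; and Tardos, G. 2009. High rate fingerprinting codes and the fingerprinting capacity. *SODA*.
- Atia, G.; and Saligrama, V. 2012. Boolean compressed sensing and noisy group testing. *IEEE Trans. Inf. Theory* 58(3).
- Bagdasaryan, E.; Veit, A.; Hua, Y.; Estrin, D.; and Shmatikov, V. 2020. How to backdoor federated learning. *AISTATS*.
- Boneh, D.; and Shaw, J. 1998. Collusion-secure fingerprinting for digital data. *IEEE Trans. Inf. Theory* 44(5).
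- Chor, B.; Fiat, A.; and Naor, M. 1994. Tracing traitors. *CRYPTO*.
- Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. *TCC*.
- Erdős, P.; and Spencer, J. 1974. *Probabilistic Methods in Combinatorics*. Academic Press.
- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *JASA* 58.
- Jia, J.; Cao, X.; and Gong, N. Z. 2021. Intrinsic certified robustness of bagging against data poisoning attacks. *AAAI*.
- Levine, A.; and Feizi, S. 2021. Deep partition aggregation: Provable defenses against general poisoning attacks. *ICLR*.
- Lin, J.; Zhang, A.; Lécuyer, M.; Li, J.; Panda, A.; and Sen, S. 2022. Measuring the effect of training data on deep learning predictions via randomized experiments. *ICML*.
- McSherry, F.; and Talwar, K. 2007. Mechanism design via differential privacy. *FOCS*.
- Moulin, P. 2008. Universal fingerprinting: Capacity and random-coding exponents. arXiv:0801.3837.
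- Naor, D.; Naor, M.; and Lotspiech, J. 2001. Revocation and tracing schemes for stateless receivers. *CRYPTO*.
- Naor, M.; and Pinkas, B. 1998. Threshold traitor tracing. *CRYPTO*.
- Qiao, X.; Bai, Y.; Hu, S.; Li, A.; Chen, Y.; and Li, H. 2021. On provable backdoor defense in collaborative learning. arXiv:2101.08177.
- Steinke, G. F.; and Steinke, T. 2025. Privately estimating black-box statistics. arXiv:2510.00322.
- Tardos, G. 2003. Optimal probabilistic fingerprint codes. *STOC*.
- Xhemrishi, M.; Östman, J.; Wachter-Zeh, A.; and Graell i Amat, A. 2023. FedGT: Identification of malicious clients in federated learning with secure aggregation. arXiv:2305.05506.
- Xie, C.; Huang, K.; Chen, P.-Y.; and Li, B. 2020. DBA: Distributed backdoor attacks against federated learning. *ICLR*.

## Proofs and Derivations

We use the following standard bounds. If $X$ is binomial with mean $\mu$ and $0<\xi\le1$, then
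$$\Pr(X\ge(1+\xi)\mu)\le e^{-\xi^2\mu/3},\qquad \Pr(X\le(1-\xi)\mu)\le e^{-\xi^2\mu/2},$$
and $\Pr(X\ge x)\le2^{-x}$ for $x\ge6\mu$. These also hold for hypergeometric $X$. The average of $N$ independent variables in $[0,1]$ deviates from its mean by $\nu$ in a given direction with probability at most $e^{-2\nu^2N}$ (Hoeffding 1963).

### Proof of Lemma 3

Condition on $\mathbf y$ and on all entries of $H$ except one honest entry. By Bayes' rule and Definition 1, that entry is zero with probability $\alpha/(\alpha+pr)$ for some $r\in[e^{-\eta},e^{\eta}]$. Since $\eta\le1/2$,
$$e^{-2p\eta}\le1-p\eta\le\alpha+pr\le1+2p\eta\le e^{2p\eta}.$$
The probability therefore lies in $[\alpha e^{-2p\eta},\alpha e^{2p\eta}]$. By averaging, the same is true after conditioning on $\mathbf y$, on $H_S$, and on any subset of the other entries.

Put $b=|B|$ and $w=\alpha^{k-|A|}$, and abbreviate $\theta_i=\theta_\ell(y_i)$. Then
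$$Z_\ell(A\cup B)=\prod_{i\in R(A)}\bigl(1+\mathbf 1[i\in R(B)]\,\alpha^{-b}w\,\theta_i\bigr).$$
All factors are positive, because $\alpha^{-b}w\le1$ and $\theta_i>-1$.

Given $H_S$ and $\mathbf y$, reveal $H_B$ one row at a time. Conditional on the earlier rows, row $i$ excludes $B$ with probability $\alpha^be^{u}$, where $|u|\le2p\eta b\le1$. Hence $|e^u-1|\le4p\eta b$.

We have $|\theta_i|\le1$ and $1+w\theta_i\ge\delta/\varepsilon$. The conditional expectation of the $i$th factor is therefore
$$1+e^uw\theta_i\le1+w\theta_i+4p\eta bw\le(1+w\theta_i)\exp\Bigl(\frac{4\varepsilon}{\delta}p\eta bw\Bigr).$$
The last expression depends only on $H_S$ and $\mathbf y$. Multiplying over $i\in R(A)$ proves the lemma. ∎

### Proof of Theorem 4

**Step 1: row counts.** Let $\mathcal G$ be the event that
$$(1-\xi)M\le\alpha^{k-|A|}|R(A)|\le(1+\xi)M\quad\text{for every }A\subseteq S.$$
Each $|R(A)|$ is binomial with mean $m\alpha^{|A|}\ge M$. Thus $\mathcal G$ fails with probability at most $2^{k+1}e^{-\xi^2M/3}$.

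Both $\mathcal G$ and $\delta$-accuracy are determined by $(H_S,\mathbf y)$. From now on, condition on a value of this pair for which both hold. It suffices to bound the conditional failure probability by $2\gamma$.

**Step 2: three bounds on scores.** The average of $\theta_\ell(y_i)$ over $R(A)$ increases with the fraction of outputs equal to $\ell$. It is zero when that fraction is $1-\varepsilon$. Using $1+x\le e^x$, we get
$$Z_\ell(A)\le1\quad\text{if $\ell$ is not dominant at $A$.}\tag{1}$$

By concavity, $\ln(1+w\theta)\ge w\ln(1+\theta)$ for $0\le w\le1$. At most a $\delta$ fraction of $R(S)$ is wrong, so
$$\ln Z_{\ell^*}(S)\ge\alpha^{k-|S|}|R(S)|\Bigl((1-\delta)\ln\frac{1-\delta}{1-\varepsilon}+\delta\ln\frac\delta\varepsilon\Bigr)\ge(1-\xi)MD.\tag{2}$$

Since $D\le\ln2$, the assumed bound on $\eta$ implies the hypothesis of Lemma 3. On $\mathcal G$, the exponent in that lemma is at most $8\varepsilon p\eta M|B|/\delta\le\xi MD|B|/k$. By the choice of $\lambda$, for every $A\subseteq S$ and every $\ell$,
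$$
\mathbb E\sum_{\substack{\emptyset\ne B\subseteq[n]\setminus S\\ |A|+|B|\le k}}e^{-\lambda|B|}Z_\ell(A\cup B)
\le Z_\ell(A)\Bigl[\Bigl(1+\frac{\gamma}{2ckn}\Bigr)^n-1\Bigr]
\le\frac{\gamma}{ck}Z_\ell(A).\tag{3}
$$

**Step 3: no honest user is accused.** At a state $A\subseteq S$, call an option *safe* if it stops or accuses a subset of $S$. Let $G(A)\ge1$ be the total weight of the safe options. It is determined by $(H_S,\mathbf y)$. Let $I(A)$ be the total weight of the other options.

The set accused by an unsafe option has a unique decomposition $B_1\cup B_2$, where $B_1\subseteq S\setminus A$ and $B_2$ is nonempty and honest. Apply (3) to $A\cup B_1$, multiply by $e^{-\lambda|B_1|}$, and sum over $B_1$ and over labels not dominant at $A$.

Apart from the factor $\gamma/(ck)$, the terms with $B_1=\emptyset$ total at most $c$, by (1). The terms with $B_1\ne\emptyset$ total $G(A)-1$. Hence
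$$\mathbb E\,I(A)\le\frac{\gamma}{ck}\bigl(c+G(A)-1\bigr)\le\frac\gamma k\,G(A).\tag{4}$$

Define an *ideal run* that chooses only among safe options, in proportion to their weights. Under our conditioning, its trajectory is independent of the honest columns.

Couple the real run to it. At a common state $A$, the real run takes an unsafe option with probability $I(A)/(G(A)+I(A))$, and otherwise copies the ideal choice. The ideal run visits at most $k$ states with $|A|<k$, and no other state has unsafe options. By (4) and the independence just noted, the runs differ with probability at most $k\cdot\gamma/k=\gamma$.

**Step 4: the ideal run stops at the true label.** Suppose $\ell^*$ is not dominant at a state $A\subseteq S$. Then $A\ne S$, because $R(S)$ is nonempty and $\delta<\varepsilon$. Accusing $S\setminus A$ in favor of $\ell^*$ is a safe option. By (2), its weight is at least
$$e^{(1-\xi)MD-k\lambda}=e^{(1-2\xi)MD-k\ln(2ckn/\gamma)}\ge\frac{2ckn}{\gamma}\ge\frac k\gamma.$$
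The ideal run therefore stops at this state with probability at most $\gamma/k$. It visits at most $k$ such states. With probability at least $1-\gamma$, it stops at a subset of $S$ at which $\ell^*$ is dominant.

Steps 3 and 4 give the bound $2\gamma$. Neither step used anything about the starting set except that it is a fixed subset of $S$. ∎

### Proof of Theorem 5

Note that $k\to\infty$.

**(a)** Choose constants $\delta<\delta'<\varepsilon'<\varepsilon$ and $0<\xi<1/2$ such that
$$(1+\tau)(1-2\xi)D(\delta'\|\varepsilon')>D(\delta\|\varepsilon).$$
Take $p=\rho+n^{-1/3}$, $\gamma=1/\ln n$ and $m=\lfloor(1+\tau)m^*\rfloor$. Run Algorithm 1 with $\delta',\varepsilon'$ in place of $\delta,\varepsilon$.

Since $k=n^{o(1)}$, we have $\alpha^k=(1-o(1))(1-\rho)^k$ and $\ln(2ckn/\gamma)=(1+o(1))\ln n$. Theorem 4 thus applies for large $n$, with $M=\Theta(k\ln n)$, and its failure bound is $o(1)$. Some row has fewer than $\rho n$ ones with probability at most $me^{-2n^{1/3}}=o(1)$.

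Let $\operatorname{err}_p(A)$ be defined like $\operatorname{err}(A)$, with $p$ in place of $\rho$. Only the attackers' entries affect an output, so
$$|\operatorname{err}_p(A)-\operatorname{err}(A)|\le kn^{-1/3}=o(1).$$

Put $\nu=\frac12\min\{\delta'-\delta,\ \varepsilon-\varepsilon'\}$. For fixed $A\subseteq S$ and given $R(A)$, the models in $R(A)$ err independently with probability $\operatorname{err}_p(A)$. On $\mathcal G$ there are at least $M/2$ of them. Except with probability $2^{k+1}e^{-\nu^2M}+\Pr(\mathcal G^c)=o(1)$, the error rate on $R(A)$ is therefore within $\nu$ of $\operatorname{err}_p(A)$ for every $A\subseteq S$.

Taking $A=S$ shows that the clean models are $\delta'$-accurate. So with probability $1-o(1)$ the algorithm returns $\ell^*$ and a set $\hat S\subseteq S$ with
$$\operatorname{err}(\hat S)\le\varepsilon'+\nu+o(1)\le\varepsilon.$$

**(b)** Choose $\varepsilon<\varepsilon''<1$ with $(1-\tau)D(\delta\|\varepsilon'')\le(1-\tau/2)D(\delta\|\varepsilon)$. Let $S$ be a uniform $k$-set. Models output either the true label or one fixed wrong label, independently. The error probability is $\delta$ for clean models and $\varepsilon''$ for all others.

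For $A\subseteq S$,
$$\operatorname{err}(A)=\varepsilon''-(1-\rho)^{k-|A|}(\varepsilon''-\delta).$$
Permitting retraining therefore implies the event
$$\mathcal E=\{\hat S\subseteq S,\ |\hat S|\ge k-j\},\qquad j=\Bigl\lceil\frac1\rho\ln\frac{\varepsilon''-\delta}{\varepsilon''-\varepsilon}\Bigr\rceil=o(k).$$

Let $P$ be the joint law of $S$, $H$, $\mathbf y$ and the defender's randomness. Let $Q$ be the same law, except that every model errs independently with probability $\varepsilon''$. A row with at least $\rho n$ ones is clean with probability at most $(1-\rho)^k$, so
$$\mathrm{KL}(P\|Q)\le m(1-\rho)^kD(\delta\|\varepsilon'')\le(1-\tau/2)\,k\ln n.$$

Under $Q$, the set $\hat S$ is independent of $S$. Hence $Q(\mathcal E)\le(k/n)^{k-j}$. The data processing inequality gives
$$\mathrm{KL}(P\|Q)\ge P(\mathcal E)\ln\frac1{Q(\mathcal E)}-\ln2\ge P(\mathcal E)\,(k-j)\ln\frac nk-\ln2.$$
Thus $P(\mathcal E)\le1-\tau/2+o(1)$. Some fixed $S$ satisfies the same bound. ∎

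### Proof of Theorem 6

In each part we define a random pair of attacks, indexed by their true labels $b\in\{0,1\}$. Their outputs can be coupled to agree unless the code contains a *revealing* row. Averaged over $b$, the decoder is then correct with probability at most $\frac12+\frac12\Pr(\text{some row is revealing})$. So a revealing row must exist with probability at least $1/3$.

**(a)** Choose uniformly random disjoint sets $T,S_0,S_1$ of sizes $k-t,t,t$. Attack $b$ has attackers $T\cup S_b$, and its outputs are as follows.

- A model excluding all three sets outputs $b$.
- A model excluding $T\cup S_1$ but meeting $S_0$ outputs 1.
- Every other model outputs 0.

Clean models are correct in both attacks. Only rows excluding all $k+t$ users are revealing, and each row does so with probability at most $(1-\rho)^{k+t}$. A union bound proves (a).

**(b)** Put $\Lambda=\ln\frac{1-\delta}{\delta}$ and $\eta=2\Lambda/(\rho k)$. Choose uniformly random disjoint $k$-sets $S_0,S_1$. Attack $b$ has attackers $S_b$. For a given row, let $u$ and $v$ count its members from $S_0$ and $S_1$.

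Models output labels in $\{0,1\}$ independently. The log-odds of label 1 are $\eta(u-v)$, clipped to $[-\Lambda,\Lambda]$, with one change in each attack:

- In attack 0, the log-odds are $-\Lambda$ whenever $u=0$.
- In attack 1, they are $\Lambda$ whenever $v=0$.

Clean models err with probability $\delta$. Changing an honest entry changes one model's log-odds by at most $\eta$, and hence changes each label probability by a factor of at most $e^\eta$. Both attacks have leakage $\eta$.

A row is revealing only if $u=0$ and $v<\rho k/2$, or the reverse. We have $\Pr(u=0)\le(1-\rho)^k$. Given $u=0$, the variable $v$ is hypergeometric with mean at least $\rho k$. Each row is therefore revealing with probability at most $2(1-\rho)^ke^{-\rho k/8}$, which proves (b). ∎

### Proof of Theorem 7

**Parameters.** Put $\zeta=\tau/2$. We choose, in this order, a small constant $\sigma$ and large constants $K,C_1,C_2,C$. Set
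$$a=\min\{1,\rho/\sigma\},\qquad p=(1+\sigma)\rho/a,\qquad k'=\lceil(1+\sigma)ak\rceil,\qquad N=Kk',$$
$$m_0=\lceil C_1(1-p)^{-k'}k'\ln k'\rceil,\qquad L=\lceil C_2k(k+\ln n)\rceil.$$
Then $p\ge\sigma$, $|p-\rho|\le2\sigma$ and $k'=\Theta(\rho k)$.

The function $g(x)=-\ln(1-x)/x$ is at least 1 and is uniformly continuous on $(0,(1+\rho_0)/2]$. Also
$$k'\ln\tfrac1{1-p}\le(1+\sigma)^2\rho k\,g(p)+O(1),\qquad k\ln\tfrac1{1-\rho}=\rho k\,g(\rho).$$
For small $\sigma$ and large $\rho k$, this gives $m_0\le(1-\rho)^{-(1+\tau)k}$. So $m=Lm_0$ satisfies the stated bound.

**The code.** There are $L$ independent blocks. In each block, every user is independently *active* with probability $a$, and each active user is placed in a uniform one of $N$ cells. Draw an $m_0\times N$ matrix of independent Bernoulli$(p)$ entries, conditioned on every row having at least $(1-\sigma/4)pN$ ones. An active user receives the column of its cell. An inactive user receives zeros.

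The conditioning event fails with probability at most $m_0e^{-\sigma^3Kk'/32}$. This is at most $1/2$ for large $K$, since $\ln m_0\le k'\bigl(1+\ln\frac1{1-p}\bigr)$ once $k'$ is large.

Each cell has expected size $an/N=\Omega(\sqrt n)$. With probability at least $1-1/n$, every cell has at least $(1-\sigma/4)an/N$ users. Every row then has weight at least $(1-\sigma/4)^2(1+\sigma)\rho n\ge\rho n$. Otherwise we add ones and count a failure. The rest of the analysis concerns the code before this addition.

**The decoder.** Start with $A=\emptyset$ and repeat the following for at most $k+1$ rounds.

In each block, run Algorithm 1 on the cells, with bound $k'$, starting from the cells that contain members of $A$. Use a fixed $\delta'\in(\delta,\varepsilon)$ in place of $\delta$, together with $\xi=1/4$ and $\gamma=\zeta/100$. Skip the block if there are more than $k'$ starting cells. If the run accuses new cells, *mark* the first of them.

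If fewer than $\zeta L$ blocks mark a cell, output $A$ and the label returned by the most blocks. Otherwise add to $A$ a user who lies in the largest number of marked cells.

**Analysis.** Fix independent coins in advance for each block and each possible $A$. For fixed $A\subseteq S$, call a block *good* if it has at most $k'$ active attackers and its run succeeds in the sense of Definition 2, with the cells containing attackers playing the role of $S$.

There are more than $k'$ active attackers with probability at most $e^{-\sigma^2\rho k/3}$. Otherwise, given the attackers' cells, Theorem 4 applies to the unconditioned cell matrix when $C_1$ is large. The clean models are $\delta'$-accurate with probability tending to 1 as $k'$ grows. The conditioning on row weights at most doubles each failure probability. For large $C$, a block is therefore bad with probability at most $\zeta/8$.

Since the attack is memoryless, the blocks are independent. At most $\zeta L/4$ of them are bad, except with probability $e^{-\zeta L/24}$.

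For the same fixed $A$, the marks are independent of the cell assignments of honest users. An honest user lies in a given cell with probability $a/N\le1/(Kk)$. If $K\ge12/\zeta$, that user lies in at least $\zeta L/(2k)$ marked cells with probability at most $2^{-\zeta L/(2k)}$.

Take a union bound over all $A\subseteq S$ and all honest users. For large $C_2$, the total probability of these exceptions is at most
$$2^k\bigl(e^{-\zeta L/24}+n\,2^{-\zeta L/(2k)}\bigr)\le1/n.$$
Assume none occurs.

Suppose the current set $A$ lies in $S$ and at least $\zeta L$ cells are marked. At least $3\zeta L/4$ marks come from good blocks, and each such cell contains an attacker outside $A$. One attacker thus lies in at least $3\zeta L/(4k)$ marked cells, more than any honest user. The new accusation is correct, and the decoder stops within $k+1$ rounds.

When it stops, at least $(1-5\zeta/4)L\ge(1-\tau)L$ blocks are good and have no mark. In each of them, Algorithm 1 stopped immediately, so $\ell^*$ is dominant at $A$ and is the returned label. These blocks form a majority.

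**Running time.** Each step of Algorithm 1 examines at most
$$c\sum_{i\le k'}\binom Ni\le c(eK)^{k'}$$
options. Since $m_0\ge e^{\sigma k'}$, this is $m_0^{O(1)}$. All remaining work is polynomial in $m$ and $n$. ∎
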